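# On Fair PI-control in Saturated Capacity-Limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable scalar agents which compete for a resource through an unknown nonlinear interconnection with saturated inputs. Agner and Rantzer showed that the equilibria of PI control with rank-1 anti-windup coordination minimize the largest error, but proved stability only for disturbances that can be rejected. We show that this controller can fail. On one linear network it has unbounded solutions for every choice of gains common to all agents, which disproves a conjecture of Agner et al. We then add local anti-windup and one filter state per agent, preserving the equilibria and the rank-1 communication. Under a local tuning rule and with an adaptive filter gain, the errors converge to their min-max optimal values from every initial state, whenever an equilibrium exists. If the interconnection is Lipschitz and its weighted total output is strongly increasing, a small constant filter gain suffices, and the equilibrium is globally asymptotically stable when it is unique. A one-sided variant minimizes the largest shortage for every constant disturbance. The proofs rest on an extension of the decentralized stability theorem to nonlinear agents and time-varying data.

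## 1 Introduction

When a network cannot meet the demand of its users, the controllers decide who bears the shortage. In district heating, the buildings far from the plant go cold unless the others hold back. A controller that shares the shortage fairly should use little communication and no model of the network.

For agents coupled by a saturated M-matrix, Agner et al. proved global stability of decentralized anti-windup PI control [2]. They also proposed a rank-1 coordinating controller whose equilibrium minimizes the largest error, and conjectured that it converges globally [3, Conjecture 1]. Agner and Rantzer [1] extended both controllers to nonlinear interconnections. Their decentralized theorem concerns linear agents and constant disturbances. Their stability theorem for the coordinating controller assumes that the disturbance can be rejected, so there is no shortage to share. They leave the saturated case open.

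This paper makes three contributions, under the plant assumptions of Section 2.

1. Under a local tuning rule, the decentralized controller is globally stable for nonlinear agents and tracks a moving equilibrium (Theorem 1).
2. The coordinating controller of [1, 3] can be unstable, and the conjecture is false however small the coordination gain is (Theorem 2).
3. Our main result is that a filtered version of this controller, with the same tuning rule as in Theorem 1 and an adaptive gain, reaches the fair errors whenever an equilibrium exists, saturated or not (Theorem 3). A variant minimizes the largest shortage for every constant disturbance (Theorem 4).

Several ingredients have precedents. Lemma 1(a) is essentially [1, Lemma 1]. Lyapunov functions made of absolute velocities are known for compartmental and monotone systems [4, 5]. Our filter has the form of an augmented Lagrangian multiplier flow [6], which is interpreted as anti-windup in [7]. Reducing a gain in response to oscillation goes back to Kesten [8], and adaptive low-gain integral control is treated in [9].

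Section 2 describes the plant, Section 3 states the results, and Section 4 gives an example. The proofs are in Section 5 and the Appendix, and Section 6 concludes.

### 1.1 Notation

Vector inequalities are element-wise, $\|\cdot\|$ is the $\ell_1$-norm, $e_j$ is a unit vector, and $[t]_+=\max(t,0)$. Given $\underline l<\overline l$, the map $\mathrm{sat}$ is the projection onto $\mathcal S=\{v:\underline l\le v\le\overline l\}$, and $\mathrm{dz}(u)=u-\mathrm{sat}(u)$. We write $v=\mathrm{sat}(u)$. The set $\mathrm{Sgn}(t)$ is $\{\mathrm{sign}(t)\}$ for $t\ne0$ and $[-1,1]$ for $t=0$. The letter $C$ denotes positive constants which may change between lines.

## 2 Problem Formulation

### 2.1 Plant Description

Agent $i=1,\dots,n$ has a tracking error $x_i$ governed by

$$\dot x_i=-g_i(x_i)+b_i(\mathrm{sat}(u))+w_i. \tag{1}$$

The disturbance $w$ is constant unless stated otherwise.

**Assumption 1.** Each $g_i$ is Lipschitz with $g_i(0)=0$, and there is $a_i>0$ such that $g_i(t)-a_it$ is nondecreasing.

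**Assumption 2.** The map $b:\mathcal S\to\mathbb R^n$ is continuous. There is $\eta>0$ such that, whenever $\overline v\ge\underline v$ and $\overline v\ne\underline v$,

(i) $b_i(\overline v)\le b_i(\underline v)$ if $\overline v_i=\underline v_i$, and

(ii) $\eta^\top(b(\overline v)-b(\underline v))>0$.

The plant of [1] is the case $g_i(t)=a_it$ with strict inequality in (i).

We call $b$ *regular* if it is also Lipschitz and the left side of (ii) is at least $\vartheta\|\overline v-\underline v\|$ for some $\vartheta>0$. Otherwise we put $\vartheta=0$. Every nonsingular M-matrix $B$ gives a regular map $b(v)=Bv$.

### 2.2 Problem Description

An *open-loop equilibrium* is a pair $(x,v)$ with $v\in\mathcal S$ and $g(x)=b(v)+w$. When $x=0$ is unattainable, we want to reach an open-loop equilibrium minimizing $\|x\|_\infty$, or the largest shortage $\max_i[-x_i]_+$, without knowing $b$ or $w$.

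Solutions of the closed loops below exist for all $t\ge0$ by linear growth. They need not be unique, and our statements apply to all of them. The integrator state $z$ is determined by $(x,u)$, which we use as coordinates.

## 3 Considered Controllers and Main Results

### 3.1 Decentralized Control

We give the decentralized controller of [1] a setpoint $y\in\mathbb R^n$:

$$\dot z_i=x_i-y_i+k_i^{\rm A}\mathrm{dz}_i(u),\qquad u_i=-k_i^{\rm P}x_i-k_i^{\rm I}z_i. \tag{2}$$

**Assumption 3.** The gains $k_i^{\rm P},k_i^{\rm I},k_i^{\rm A}$ are positive, and $a_ik_i^{\rm P}\ge k_i^{\rm I}$ for all $i$.

The further condition $k_i^{\rm P}k_i^{\rm A}<1$ of [1, 2] is not imposed.

**Theorem 1 (Stability and tracking).** *Let Assumptions 1–3 hold. For constant $(y,w)$, the loop (1), (2) has a unique equilibrium $E(y,w)$, which is globally asymptotically stable. For $y=0$ it minimizes $\sum_i\eta_i|g_i(x_i)|$ over all open-loop equilibria.*

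*For continuously differentiable $y(t)$ and $w(t)$, put $\delta(t)=\|(x(t),u(t))-E(y(t),w(t))\|$.*

*(a) If $(y,w)$ is bounded, and either converges or has a derivative tending to zero, then $\delta(t)\to0$.*

*(b) If $b$ is regular, there is $C$, independent of $y$, $w$, $T$ and the initial state, such that*

$$\sup_{[0,T]}\delta+\int_0^T\delta\,dt\le C\Big(\delta(0)+\int_0^T(\|\dot y\|+\|\dot w\|)\,dt\Big). \tag{3}$$

*For constant $(y,w)$ the equilibrium is then globally exponentially stable.*

### 3.2 Coordinating Control

The coordinating controller of [1, 3], with $k^{\rm C}>0$, is

$$\dot z_i=x_i+k^{\rm C}\mathbf 1^\top\mathrm{dz}(u),\qquad u_i=-k_i^{\rm P}x_i-k_i^{\rm I}z_i. \tag{4}$$

Section 5.3 shows that (1), (4) has an equilibrium exactly when some open-loop equilibrium has all errors equal. Existence does not imply stability.

**Theorem 2 (Instability).** *Consider (1), (4) with $g_i(t)=a_it$ and $b(v)=Bv$. In both statements, $B$ is a nonsingular M-matrix with strictly negative off-diagonal entries.*

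*(a) For every $n\ge3$ and all positive $a_i,k_i^{\rm P},k_i^{\rm I},k^{\rm C}$, there are $B$ and $w$ for which the loop has an unstable saturated equilibrium.*

*(b) Let $n=100$, $a_i=1$ and $\mathcal S=[-1,1]^n$. There is a single $B$ with the following property. For all positive gains $k^{\rm P},k^{\rm I},k^{\rm C}$ common to the agents and all $w\in\mathbb R\mathbf 1$, the loop has an equilibrium, but there is a nonempty open set of initial states from which $u$ is unbounded and $x$ does not converge. In particular, Conjecture 1 of [3] is false.*

By (a), no tuning of (4) works for all networks. By (b), choosing $k^{\rm C}$ with knowledge of the network is not enough either.

### 3.3 Filtered Coordinating Control

We keep the local anti-windup of (2), and let each agent transmit a filtered dead-zone signal $\mu_i$:

$$\begin{aligned}
\dot z_i&=x_i+\sigma+k_i^{\rm A}\mathrm{dz}_i(u), & u_i&=-k_i^{\rm P}x_i-k_i^{\rm I}z_i,\\
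\dot\mu_i&=\gamma\,\big(\mathrm{dz}_i(u+\mu)-\mu_i\big), & \sigma&=k^{\rm C}\mathbf 1^\top\mu .
\end{aligned} \tag{5}$$

The filter gain is computed from the shared scalar $\sigma$ by

$$\frac1{\gamma(t)}=\frac1{\gamma_0}+\lambda\int_0^t|\dot\sigma|\,dt',\qquad \gamma_0>0,\quad\lambda\ge0. \tag{6}$$

The choice $\lambda=0$ gives a constant gain. As in (4), only one sum is communicated.

At an equilibrium of (5) we have $u=\mathrm{sat}(u+\mu)$, so $\mathrm{dz}(u)=0$. Hence $(x,u,\mu)\mapsto(x,u+\mu)$ is a bijection between the equilibria under (5) and those under (4).

**Theorem 3 (Global convergence to the fair equilibrium).** *Let Assumptions 1–3 hold, let $k^{\rm C}>0$, and suppose that (1), (4) has an equilibrium $(x^0,u^0)$. Then $x^0$ minimizes $\|x\|_\infty$ over all open-loop equilibria, and the loop (1), (5), (6) has the following properties.*

*(a) For all $\gamma_0>0$ and $\lambda>0$, every solution satisfies $(x,u)\to(x^0,\mathrm{sat}(u^0))$.*

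*(b) If $b$ is regular, there is $\gamma^*>0$, independent of $w$, such that the same convergence holds for $\lambda=0$ and $\gamma_0\le\gamma^*$. If moreover $(x^0,u^0)$ is the only equilibrium of (1), (4), then the corresponding equilibrium of this constant-gain loop is globally asymptotically stable.*

*(c) If $b$ is regular, the adaptive gain in (a) has a positive limit.*

Part (a) needs no information about $b$. It asserts convergence, not Lyapunov stability. The threshold in (b) depends on the plant and the other gains.

When equal errors are unattainable, one can still protect the agent that is worst off. For this, replace the filter in (5) by

$$\dot\mu_i=\gamma\,\big([u_i+\mu_i-\overline l_i]_+-\mu_i\big),\qquad \mu_i(0)\ge0. \tag{7}$$

**Theorem 4 (Arbitrary constant disturbances).** *Let Assumptions 1–3 hold, let $k^{\rm C}>0$, and use the filter (7). Suppose that $\lambda>0$, or that $b$ is regular and $\gamma_0\le\gamma^*$. For every $w\in\mathbb R^n$ and every solution, $(x,v)$ converges to an open-loop equilibrium which minimizes $\max_i[-x_i]_+$.*

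## 4 Motivating Example - District Heating

Let $n$ buildings be connected in parallel behind a pipe of resistance $R>0$, fed at pressure $P>0$. Let $v_i>0$ be the conductance of valve $i$. The flows are $v_i\sqrt{\Delta p}$, where $\Delta p=P-R(\mathbf 1^\top v)^2\Delta p$. With heating coefficients $\theta_i>0$,

$$b_i(v)=\theta_iv_i\sqrt{\frac{P}{1+R(\mathbf 1^\top v)^2}}.$$

This is smooth and decreases in $v_j$ for $j\ne i$. With $\eta_i=1/\theta_i$, we have $\eta^\top b(v)=Q(\mathbf 1^\top v)$, where $Q'(t)=\sqrt P(1+Rt^2)^{-3/2}$. Thus $b$ is regular.

In weather so cold that $\eta^\top w<-Q(\mathbf 1^\top\overline l)$, zero error is impossible and [1, Theorem 4] does not apply. Theorem 3 gives convergence to the smallest common temperature drop whenever a common drop is attainable. In every case, Theorem 4 makes the largest drop as small as possible.

## 5 Main Proofs

Write $p_i=k_i^{\rm P}$, $r_i=k_i^{\rm I}$, $c_i=r_i/p_i$, $\kappa_i=r_ik_i^{\rm A}$ and $k=k^{\rm C}$. Assumptions 1–3 hold in Sections 5.1–5.3.

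### 5.1 Additional Nonlinearity Properties

The next three lemmas are proved in the Appendix.

**Lemma 1.** *Let $v,\tilde v\in\mathcal S$.*

*(a) If $m_i\in\mathrm{Sgn}(\tilde v_i-v_i)$ for all $i$, then $\sum_i\eta_im_i(b_i(\tilde v)-b_i(v))\ge\vartheta\|\tilde v-v\|$. The sum is positive if $\tilde v\ne v$.*

*(b) If $\tilde v_i\ge v_i$ for $i\in\mathcal I$ and $\tilde v_i\le v_i$ for $i\notin\mathcal I$, then $\sum_{i\in\mathcal I}\eta_i(b_i(\tilde v)-b_i(v))\ge0$.*

**Lemma 2.** *For constant $(y,w)$, the loop (1), (2) has a unique equilibrium $E(y,w)$, continuous in $(y,w)$. Its saturated input is the unique minimizer over $\mathcal S$ of*

$$J(v)=\sum_i\eta_i|b_i(v)+w_i-g_i(y_i)|.$$

*If $b$ is regular, then $E$ is Lipschitz and, uniformly in $(x,u,y,w)$,*

$$C^{-1}\|(\dot x,\dot u)\|\le\|(x,u)-E(y,w)\|\le C\|(\dot x,\dot u)\|. \tag{8}$$

**Lemma 3.** *Let $U(\sigma)$ be the $u$-component of $E(-\sigma\mathbf 1,w)$. Each $U_i$ is continuous, strictly decreasing, and tends to $-\infty$ as $\sigma\to\infty$. If $b$ is regular, then $|U_i(\sigma)-U_i(\tilde\sigma)|$ lies between $C^{-1}|\sigma-\tilde\sigma|$ and $C|\sigma-\tilde\sigma|$, with $C$ independent of $w$.*

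### 5.2 Stability Proofs

#### The decentralized loop

The function $D_i(t)=g_i(t)-c_it$ is Lipschitz and nondecreasing. With $q_i=D_i(x_i)+c_iy_i-b_i(v)-w_i$, the loop (1), (2) reads

$$\dot x_i=-q_i-c_i(x_i-y_i),\qquad \dot u_i=p_iq_i-\kappa_i(u_i-v_i). \tag{9}$$

It follows that

$$\dot v_i=p_iq_i\ \text{ when }\underline l_i<u_i<\overline l_i,\qquad \dot v_i=0\ \text{ almost everywhere else.} \tag{10}$$

For $m_i\in\mathrm{Sgn}(q_i)$ and $m_i'\in\mathrm{Sgn}(x_i-y_i)$, (9) also gives

$$(m_i+m_i')\dot x_i=-(|q_i|+m_i'q_i)-c_i\big(|x_i-y_i|+m_i(x_i-y_i)\big)\le0. \tag{11}$$

Define

$$V=\sum_i\eta_i\big(|q_i|+|D_i(x_i)-D_i(y_i)|\big),\qquad J^*=\min_{\mathcal S}J .$$

The triangle inequality gives $V\ge J(v)\ge J^*$. At the equilibrium $q_i=-c_i(x_i-y_i)$, so equality holds there.

**Lemma 4.** *Along every solution of (1), (2), for $t_1\le t_2$,*

$$V(t_2)+\vartheta\int_{t_1}^{t_2}\|\dot v\|\,dt\le V(t_1)+C\int_{t_1}^{t_2}(\|\dot y\|+\|\dot w\|)\,dt .$$

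*Proof.* Fix $t$, and let $\Delta$ denote the increment over $[t-\tau,t]$ for small $\tau>0$. Put $m_i'=\mathrm{sign}(x_i(t)-y_i(t))$.

If $q_i(t)\ne0$, put $m_i=\mathrm{sign}(q_i(t))$. By (10), $m_iv_i$ is then nondecreasing on the interval. If $q_i(t)=0$, put $m_i=\mathrm{sign}(\Delta v_i)$. By (10), $\int_{t-\tau}^t|\dot v_i|=o(\tau)$ in this case. In both cases $m_i\in\mathrm{Sgn}(\Delta v_i)$ and $|\Delta v_i|=\int_{t-\tau}^t|\dot v_i|+o(\tau)$.

The numbers $m_i,m_i'$ are subgradients of the absolute values in $V$ at time $t$. Therefore

$$\Delta V\le\sum_i\eta_i(m_i+m_i')\Delta D_i(x_i)-\sum_i\eta_im_i\Delta b_i(v)+C(\|\Delta y\|+\|\Delta w\|).$$

Here $\Delta D_i(x_i)$ is a bounded nonnegative multiple of $\Delta x_i=\tau\dot x_i(t)+o(\tau)$. By (11), the first sum is at most $o(\tau)$. By Lemma 1(a), the second is at least $\vartheta\|\Delta v\|$.

Thus the continuous function $V+\vartheta\int\|\dot v\|-C\int(\|\dot y\|+\|\dot w\|)$ has a nonpositive upper left Dini derivative everywhere, and is nonincreasing. ∎

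**Lemma 5.** *For constant $(y,w)$, the equilibrium is the only solution of (1), (2) that is defined and bounded on all of $\mathbb R$.*

*Proof.* Suppose first that $V$ is constant along the solution. If $v$ is not constant, (10) gives an open interval on which some $v_i$ is strictly monotone. Shrink it finitely many times, so that each $q_j$ and each $x_j-y_j$ has a constant sign $m_j$ or $m_j'$, possibly zero. On this interval,

$$V=\sum_j\eta_j(m_j+m_j')D_j(x_j)-\sum_j\eta_jm_jb_j(v)+\text{constant}.$$

The first sum is nonincreasing by (11). The second is strictly increasing by (10) and Lemma 1(a). This is a contradiction, so $v$ is constant. Equation (1) is then exponentially contracting in $x$, so its only bounded solution on $\mathbb R$ is constant. By (9), the same follows for $u$.

For a general bounded solution, $V$ is nonincreasing and has a limit $V_-$ at $-\infty$. By the Arzelà–Ascoli theorem, some sequence of time shifts towards $-\infty$ converges locally uniformly to a bounded solution with $V\equiv V_-$. That solution is the equilibrium, so $V_-=J^*$. Since $V\ge J^*$, the original solution has constant $V$. ∎

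*Proof of Theorem 1.* Existence, uniqueness and optimality follow from Lemma 2.

(a) Since $b$ is bounded, (1) bounds $x$, and then (9) bounds $u$. Let $t_j\to\infty$. Along a subsequence, the shifts of $(y,w)$ by $t_j$ converge locally uniformly to a constant, and those of $(x,u)$ converge to a bounded solution on $\mathbb R$ for that constant. By Lemma 5 and continuity of $E$, $\delta(t_j)\to0$ along the subsequence. This proves (a), and global attractivity for constant data.

For Lyapunov stability, start near the equilibrium. Then $J(v(t))-J^*\le V(0)-J^*$ is small for all $t$. Since $J$ has a unique minimizer on the compact set $\mathcal S$, $v(t)$ stays near it. By (1), $x$ stays near its equilibrium value. Hence so does $q$, and by (9) so does $u$.

(b) Let $\Gamma$ be the bracket on the right of (3). Since $V$ is Lipschitz in the state, $V-J^*\le C\delta(0)$ at time $0$. Also $J^*$ is Lipschitz in $(y,w)$. Lemma 4 and $V\ge J^*$ thus give $\int_0^T\|\dot v\|\le C\Gamma$. Differentiating (1) and (9), we have almost everywhere

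$$\tfrac{d}{dt}|\dot x_i|\le-a_i|\dot x_i|+C\|\dot v\|+|\dot w_i|,\qquad
\tfrac{d}{dt}|\dot u_i|\le-\kappa_i|\dot u_i|+p_i|\dot q_i|+\kappa_i|\dot v_i| .$$

By (8), the initial velocities are at most $C\delta(0)$. The first inequality therefore bounds the supremum and the integral of $\|\dot x\|$ by $C\Gamma$. Hence $\int_0^T\|\dot q\|\le C\Gamma$, and the second inequality gives the same bounds for $\|\dot u\|$. Now (8) yields (3).

For constant data, $I(t)=\int_t^\infty\delta$ satisfies $I\le C\delta=-C\dot I$. So $I(t)\le C\delta(0)e^{-t/C}$. By (3), $\delta(t)\le C\delta(t')$ for $t'\le t$, which gives $\delta(t)\le CI(t-1)$ for $t\ge1$. This proves exponential stability. ∎

#### The filtered loop

We treat Theorems 3 and 4 together. The $(x,u)$-subsystem is (1), (2) with $y=-\sigma\mathbf 1$, and $\delta$ refers to this setpoint. Put $\ell=\underline l$ for the filter in (5), and $\ell_i=-\infty$ for (7), which keeps $\mu\ge0$. Both filters read $\dot\mu_i=\gamma h_i$, where $h_i$ is the median of $u_i-\overline l_i$, $-\mu_i$ and $u_i-\ell_i$. Thus

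$$u_i-\overline l_i\le h_i\le u_i-\ell_i,\qquad
\min\{u_i-\ell_i,-\mu_i\}\le h_i\le\max\{u_i-\overline l_i,-\mu_i\}. \tag{12}$$

For Theorem 3, put $\sigma^*=k\mathbf 1^\top\mathrm{dz}(u^0)$, so that $E(-\sigma^*\mathbf 1,w)=(x^0,\mathrm{sat}(u^0))$. Reversing the signs of all variables preserves the assumptions, so we may take $\sigma^*\ge0$. For Theorem 4, put $\sigma^*=\min\{\sigma\ge0:U(\sigma)\le\overline l\}$. In both cases $u^*=U(\sigma^*)$ satisfies

$$\ell\le u^*\le\overline l,\qquad \mathcal K:=\{i:u_i^*=\overline l_i\}\ne\emptyset\ \text{ if }\sigma^*>0. \tag{13}$$

Write $s=\sigma-\sigma^*$, and define

$$\alpha(s)=\min\Big\{\frac{|s|}{nk},\ \min_i|U_i(\sigma^*+s)-u_i^*|\Big\},\qquad \beta(s)=\max_i|U_i(\sigma^*+s)-u_i^*| .$$

By Lemma 3, both functions are continuous, vanish only at $0$, and increase with $|s|$ on each side of $0$. With $\sigma^\pm=k\sum_i[\pm\mu_i]_+$, put

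$$W=\max\{\sigma^+-\sigma^*,\ \sigma^-\},\qquad
Z=\begin{cases}W+\sigma^*-k\sum_{i\in\mathcal K}\mu_i,&\sigma^*>0,\\ W,&\sigma^*=0.\end{cases}$$

Both are nonnegative, since $k\sum_{i\in\mathcal K}\mu_i\le\sigma^+\le\sigma^*+W$.

**Lemma 6.** *Almost everywhere along every solution,*

$$\dot W\le k\gamma\big(-\alpha(s)1_{s>0}+n\delta\big), \tag{14}$$

$$\dot Z\le k\gamma\big(-\alpha(s)1_{s<0}+n\beta(s)1_{s>0}+2n\delta\big), \tag{15}$$

$$\tfrac{d}{dt}|\mu_i|\le\gamma(\beta(s)+\delta). \tag{16}$$

*Proof.* Recall that $|u_i-U_i(\sigma)|\le\delta$.

Where $s\ge0$, we have $W=\sigma^+-\sigma^*$, so $\dot W=k\gamma\sum_{\mu_i>0}h_i$ almost everywhere. By (12) and (13), each term is at most $\max\{-\alpha(s),-\mu_i\}+\delta\le\delta$. If $s>0$, then $\sigma^+\ge s$, so some $\mu_i\ge s/(nk)\ge\alpha(s)$. That term is at most $-\alpha(s)+\delta$.

Where $s<0$, we have $W=\sigma^-$, so $\dot W=k\gamma\sum_{\mu_i<0}(-h_i)$. Each term is at most $\max\{-\alpha(s),\mu_i\}+\delta\le\delta$. This proves (14).

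If $\sigma^*=0$ and $s<0$, some $\mu_i\le-|s|/(nk)$, and that term is at most $-\alpha(s)+\delta$. This gives (15) for $\sigma^*=0$. If $\sigma^*>0$, then (15) follows from (14) and the bound $h_i\ge U_i(\sigma)-u_i^*-\delta$ on the nonempty set $\mathcal K$.

Finally, (12) and (13) give $\mathrm{sign}(\mu_i)h_i\le|u_i-u_i^*|$, which implies (16). ∎

**Lemma 7.** *If $\sigma$ is bounded, $\delta\to0$ and $\int_0^\infty\gamma\,dt=\infty$, then $\sigma\to\sigma^*$.*

*Proof.* Rescale time so that $\gamma=1$. Call a set of times *sparse* if its measure in $[0,T]$ is $o(T)$. We first show that the solution is near its target at most times, and then that it cannot leave.

Integrating (14) gives $\int_0^T\alpha(s)1_{s>0}=o(T)$. So $\{s>\varepsilon\}$ is sparse for every $\varepsilon>0$. Since $s$ is bounded, $\int_0^T\beta(s)1_{s>0}=o(T)$. Then (15) shows that $\{s<-\varepsilon\}$ is sparse as well.

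Split $\mu=\pi+\rho$ as follows. Put $\pi_i=\max(\mu_i,0)$ if $u_i^*=\overline l_i$, put $\pi_i=\min(\mu_i,0)$ if $u_i^*=\ell_i$, and put $\pi_i=0$ otherwise. Choose $\varepsilon_0>0$ such that every nonzero distance from $u_i^*$ to $\overline l_i$ or $\ell_i$ is at least $2\varepsilon_0$. By (12), almost everywhere,

$$\|u-u^*\|_\infty\le\varepsilon_0\ \Longrightarrow\ \tfrac{d}{dt}\|\rho\|\le-\min\{\varepsilon_0,\|\rho\|\}, \tag{17}$$

$$u\le u^*\ \Longrightarrow\ \dot\pi\le0,\qquad u\ge u^*\ \Longrightarrow\ \dot\pi\ge0. \tag{18}$$

Since $\|u-u^*\|_\infty\le\beta(s)+\delta$, the premise of (17) fails only on a sparse set. On that set $\frac{d}{dt}\|\rho\|$ is bounded above, by (16). Integration shows that $\{\|\rho\|>\varepsilon\}$ is sparse for every $\varepsilon>0$.

Put $\hat s=k\mathbf 1^\top\pi-\sigma^*=s-k\mathbf 1^\top\rho$ and $Y=\max\{|\hat s|,2k\|\rho\|\}$. Then $|s|\le3Y/2$, and $\{Y\ge\varepsilon\}$ is sparse for every $\varepsilon>0$. Fix $\varepsilon$ so small that $\beta(\pm3\varepsilon)\le\varepsilon_0/2$. Choose $t_0$ after which

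$$\delta\le\min\{\varepsilon_0/2,\ \alpha(\varepsilon/2),\ \alpha(-\varepsilon/2)\}.$$

Consider times after $t_0$ with $\varepsilon\le Y\le2\varepsilon$. The premise of (17) holds, so $\frac{d}{dt}\|\rho\|\le0$. If $Y=\hat s$, then $s\ge\varepsilon/2$, so $u\le u^*$ and (18) gives $\dot{\hat s}\le0$. The case $Y=-\hat s$ is symmetric. Thus $\dot Y\le0$ at almost all such times.

At some time after $t_0$ we have $Y<\varepsilon$, and hence $Y\le\varepsilon$ from then on. Since $\varepsilon$ can be arbitrarily small, $s\to0$. ∎

*Proof of Theorems 3 and 4, convergence and stability.*

**Finite variation.** Suppose that $\int_0^\infty|\dot\sigma|<\infty$. Then $\sigma$ converges, $\gamma$ has a positive limit, and $\delta\to0$ by Theorem 1(a). Lemma 7 gives $(x,u)\to E(-\sigma^*\mathbf 1,w)$.

**Adaptive gain.** Let $\lambda>0$ and $\int_0^\infty|\dot\sigma|=\infty$, so that $\gamma\downarrow0$. We first bound $\sigma$. Put $\xi_i=u_i+\sigma/k_i^{\rm A}$. Since $x$, $\dot x$ and $v$ are bounded,

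$$\dot\xi_i=-\kappa_i\xi_i+\dot\sigma/k_i^{\rm A}+O(1).$$

Both filters satisfy $|h_i|\le|u_i|+C$, so $|\dot\sigma|\le C\gamma(1+\|\xi\|+|\sigma|)$. If $\sigma\ge C(1+\|\xi\|)$ with $C$ large, then $u\le\underline l$, and so $\dot\sigma\le0$. If $\sigma\le-C(1+\|\xi\|)$, then $u\ge\overline l$, and so $\dot\sigma\ge0$. The suprema $\Xi$ of $\|\xi\|$ and $\Sigma$ of $|\sigma|$ over $[t_1,T]$ therefore satisfy

$$\Sigma\le|\sigma(t_1)|+C(1+\Xi),\qquad \Xi\le\|\xi(t_1)\|+C+C\gamma(t_1)(1+\Xi+\Sigma),$$

with $C$ independent of $t_1$ and $T$. For $t_1$ large, this bounds $\Xi$ and $\Sigma$ uniformly in $T$.

Consequently $|\dot\sigma|\le C\gamma$. This gives both $\dot\sigma\to0$ and $\int_0^\infty\gamma=\infty$. Theorem 1(a) and Lemma 7 again yield $(x,u)\to E(-\sigma^*\mathbf 1,w)$. The case $\lambda>0$ is complete.

**Regular interconnection.** Now $C^{-1}|s|\le\alpha(s)\le\beta(s)\le C|s|$ by Lemma 3, and all constants below are independent of $w$. Put

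$$A=W(0)+Z(0)+\int_0^T\gamma\delta\,dt .$$

Integrating (14) and then (15) gives $Z(T)+\int_0^T\gamma|s|\le CA$. Using $|t|=2[t]_+-t$ and (16),

$$\int_0^T\|\dot\mu\|\,dt\le2n\int_0^T\gamma(\beta(s)+\delta)\,dt+\|\mu(0)\|-\|\mu(T)\| .$$

The definitions give $\sigma^*-Z\le k\|\mu\|\le\sigma^*+2W$. Hence $\int_0^T\|\dot\mu\|\le C_1A$. On the other hand, (3) gives

$$\int_0^T\gamma\delta\,dt\le\gamma_0C_2\Big(\delta(0)+\int_0^T\|\dot\mu\|\,dt\Big).$$

For $\gamma_0\le\gamma^*:=1/(2C_1C_2)$ and any $\lambda\ge0$, we conclude that

$$\int_0^\infty\|\dot\mu\|\,dt\le2C_1\big(W(0)+Z(0)\big)+\delta(0). \tag{19}$$

Thus $\sigma$ has finite variation, and convergence follows from the first case.

Suppose that the equilibrium of (1), (4) is unique. If $\sigma^*>0$ and $j\in\mathcal K$, then $(x^0,u^*+\sigma^*e_j/k)$ is such an equilibrium, so $\mathrm{dz}(u^0)=\sigma^*e_j/k$. If $\sigma^*=0$, then likewise $\mathrm{dz}(u^0)=0$. Hence the continuous functions $W$, $Z$ and $\delta$ vanish at the corresponding equilibrium of (1), (5). Lyapunov stability follows from (19), (3) and continuity of $E$. This proves Theorem 3(b).

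Finally, if an adaptive gain tended to zero, it would fall below $\gamma^*$. Applying (19) from that time would give $\sigma$ finite variation, contradicting (6). This proves Theorem 3(c). ∎

### 5.3 Optimality Proofs

*Proof of Theorems 3 and 4, optimality.* Let $(x^*,u^*)=E(-\sigma^*\mathbf 1,w)$ and $v^*=\mathrm{sat}(u^*)$. Since $u^*\le\overline l$, we have $x^*\ge-\sigma^*\mathbf 1$, with equality in the setting of Theorem 3. If $\sigma^*=0$, the cost is zero. If $\sigma^*>0$, it suffices to exclude an open-loop equilibrium $(x^\dagger,v^\dagger)$ with $x^\dagger>-\sigma^*\mathbf 1$.

The set $\mathcal I=\{i:v_i^*\ge v_i^\dagger,\ v_i^*>\underline l_i\}$ contains $\mathcal K$, so it is nonempty. Outside $\mathcal I$ we have $v_i^*\le v_i^\dagger$. For $i\in\mathcal I$ we have $\mathrm{dz}_i(u^*)=0$. Then $x_i^*=-\sigma^*<x_i^\dagger$, and so $b_i(v^*)<b_i(v^\dagger)$. This contradicts Lemma 1(b). ∎

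*Proof of the existence criterion in Section 3.2.* By (4), equal errors are necessary. Conversely, an open-loop equilibrium with $x=-\sigma\mathbf 1$ means that $U(\sigma)\in\mathcal S$. Take such a $\sigma$ of least modulus. If $\sigma=0$, then $u^0=U(0)$ gives an equilibrium of (1), (4). If $\sigma>0$, minimality and Lemma 3 force $U_j(\sigma)=\overline l_j$ for some $j$, and $u^0=U(\sigma)+\sigma e_j/k$ gives one. The case $\sigma<0$ is symmetric. ∎

### 5.4 Instability Proofs

*Proof of Theorem 2(a).* Start with $B=I-\theta(e_2e_1^\top+e_3e_2^\top)$, where $\theta>0$. Choose $v^0$ with $v_3^0=\overline l_3$ and all other entries strictly inside their limits. Put $w=-a-Bv^0$. Then $x^0=-\mathbf 1$, $u^0=v^0+e_3/k$ is an equilibrium, and the loop is affine near it.

Consider deviations proportional to $e^{\zeta t}$, and put $G_i=(p_i\zeta+r_i)/(\zeta+a_i)$. Eliminating $x$ gives

$$\zeta\tilde u_i=-G_i(B\tilde v)_i-r_ik\tilde u_3,$$

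where $\tilde v_3=0$ and $\tilde v_i=\tilde u_i$ otherwise. For large $|\zeta|$, there is a solution with $\tilde u_3\ne0$ exactly when

$$(\zeta/k+r_3)(\zeta+G_1)(\zeta+G_2)+\theta G_3\big(r_2(\zeta+G_1)+\theta r_1G_2\big)=0 .$$

Substitute $\zeta=\theta^{2/3}\chi$ and divide by $\theta^2$. As $\theta\to\infty$, the left side tends to $\chi^3/k+r_1p_2p_3$, locally uniformly on $\mathrm{Re}\,\chi>0$. The limit has a zero with argument $\pi/3$. By Hurwitz's theorem, the loop has an eigenvalue with positive real part for large $\theta$.

Replace $B$ by $B-\varepsilon\mathbf 1\mathbf 1^\top$ and redefine $w$ accordingly. For small $\varepsilon>0$, this preserves the instability and the M-matrix property, and makes all off-diagonal entries negative. ∎

*Proof of Theorem 2(b).* Take

$$B=\tfrac1{100}I-8e_2e_1^\top-8e_3e_2^\top-100e_4e_3^\top-\varepsilon\mathbf 1\mathbf 1^\top .$$

At $\varepsilon=0$, this is a triangular nonsingular M-matrix, and $d=B^{-1}\mathbf 1$ has its unique largest entry at index $4$. Fix $\varepsilon\in(0,10^{-4})$ so small that $B$ is still a nonsingular M-matrix and $d_4$ is still the unique largest entry. Then $M=B^{-1}$ is entrywise positive.

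Let $w=\omega\mathbf 1$. The pair $(\omega\mathbf 1,0)$ is an open-loop equilibrium, so the loop has an equilibrium. Conjecture 1 of [3] asserts global convergence when $k_i^{\rm P}>k_i^{\rm I}$ and the following two conditions hold:

- $\max_i((Mw)_i-1)/d_i<\min_j((Mw)_j+1)/d_j$;
- either $\mathrm{dz}(Mw)=0$, or $|\mathrm{dz}_i(Mw)|/d_i$ has a unique maximizer.

Both hold here, because these quotients equal $\omega-1/d_i$, $\omega+1/d_j$ and $[|\omega|-1/d_i]_+$.

*Reduction to three relays.* Write $p,r$ for the common gains. Decompose $-(x+z)=\phi+\nu\mathbf 1$ with $\mathbf 1^\top\phi=0$. Then

$$u=r\phi+r\nu\mathbf 1+(r-p)x,\qquad \dot\phi=-\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big)Bv,\qquad \dot\nu=-knr\nu+O(1).$$

If $\|x(0)\|_\infty<1$ and $|\nu(0)|<1$, then $x$ and $\nu$ have bounds independent of $\phi(0)$, and so does $u-r\phi$.

Put $\psi=(\phi_1,-\phi_2/8,\phi_3/8)$ and $\hat v=(v_1,-v_2,v_3)$. There is $K>0$, independent of $\phi(0)$, such that $\hat v_i=\mathrm{sign}(\psi_i)$ whenever $|\psi_i|\ge K$. The formula for $\dot\phi$ gives

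$$|\dot\phi_1+v_3|\le0.18,\qquad |\dot\phi_2-8v_1|\le1.18,\qquad |\dot\phi_3-8v_2|\le1.18 .$$

Hence, with indices modulo $3$,

$$|\dot\psi_i+\hat v_{i-1}|\le\tfrac15 .$$

These properties are preserved by the substitution $(\psi_1,\psi_2,\psi_3)\mapsto(-\psi_2,-\psi_3,-\psi_1)$, applied also to $\hat v$.

*Growth.* Suppose that at some time

$$\psi_1\ge K,\qquad\psi_2\ge5L,\qquad\psi_3\le-3L,\qquad L\ge6K. \tag{20}$$

Consider the stage that lasts while $\psi_2>-K$ and $\psi_3<-K$. During it, $\dot\psi_1\ge4/5$, and therefore $-6/5\le\dot\psi_2\le-4/5$. While $\psi_2\ge K$, we have $\dot\psi_3\le-4/5$. The passage of $\psi_2$ through $[-K,K]$ takes time at most $5K/2$, during which $\psi_3$ rises by at most $3K$.

So the stage ends with $\psi_2=-K$, after $\psi_2$ has spent time at least $\frac56(5L-K)$ above $K$. At that moment,

$$\psi_1\ge K+\tfrac23(5L-K)\ge\tfrac{10}3L,\qquad -\psi_3\ge3L+\tfrac23(5L-K)-3K\ge\tfrac{50}9L .$$

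Thus $(-\psi_2,-\psi_3,-\psi_1)$ satisfies (20) with $10L/9$ in place of $L$. By induction, $\psi$ and $u$ are unbounded.

In every third stage $v_1$ is constant, alternately $1$ and $-1$, and the stage lengths tend to infinity. Since $|\dot x_2+x_2-\omega+8v_1|\le0.02$, the error $x_2$ does not converge. Condition (20) and the initial bounds on $x$ and $\nu$ hold on a nonempty open set. ∎

## 6 Conclusion

Direct rank-1 anti-windup coordination has fair equilibria but does not always reach them. Adding local anti-windup and a filter restores global convergence with the same equilibria and the same communication. With an adaptive gain, this holds for every plant satisfying Assumptions 1 and 2 that admits such an equilibrium, under a local tuning rule. For regular interconnections, a small constant gain makes the equilibrium globally asymptotically stable when it is unique.

Two questions remain. We do not know whether a controller with constant, network-independent gains can globally stabilize the fair equilibrium. When equal errors are unattainable, Theorem 4 minimizes the largest shortage, and minimizing $\|x\|_\infty$ in that case is left open.

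## References

[1] F. Agner and A. Rantzer, "On PI-control in capacity-limited networks," arXiv:2411.14077, 2024.

[2] F. Agner, J. Hansson, P. Kergus, A. Rantzer, S. Tarbouriech, and L. Zaccarian, "Decentralized PI-control and anti-windup in resource sharing networks," arXiv:2311.00433, 2023.

[3] F. Agner, P. Kergus, A. Rantzer, S. Tarbouriech, and L. Zaccarian, "Anti-windup coordination strategy around a fair equilibrium in resource sharing networks," *IEEE Control Systems Letters*, 2023; arXiv:2304.00915.

[4] H. Maeda, S. Kodama, and Y. Ohta, "Asymptotic behavior of nonlinear compartmental systems: Nonoscillation and stability," *IEEE Transactions on Circuits and Systems*, vol. 25, 1978.

[5] S. Coogan, "A contractive approach to separable Lyapunov functions for monotone systems," arXiv:1704.04218, 2017.

[6] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

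[7] V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, "SPPID: Saddle-point PID for constrained optimization," arXiv:2609.31086, 2026.

[8] H. Kesten, "Accelerated stochastic approximation," *Annals of Mathematical Statistics*, vol. 29, 1958.

[9] H. Logemann and S. Townley, "Low-gain control of uncertain regular linear systems," *SIAM Journal on Control and Optimization*, vol. 35, 1997.

## Appendix: Remaining Proofs

*Proof of Lemma 1.* Let $v^\vee$ and $v^\wedge$ be the element-wise maximum and minimum of $v$ and $\tilde v$.

(a) We claim that $m_i(b_i(\tilde v)-b_i(v))\ge b_i(v^\vee)-b_i(v^\wedge)$. If $\tilde v_i>v_i$, Assumption 2(i) gives $b_i(\tilde v)\ge b_i(v^\vee)$ and $b_i(v)\le b_i(v^\wedge)$. The case $\tilde v_i<v_i$ is symmetric. If $\tilde v_i=v_i$, both $b_i(v)$ and $b_i(\tilde v)$ lie in $[b_i(v^\vee),b_i(v^\wedge)]$. This proves the claim. Sum with weights $\eta_i$, and use Assumption 2(ii) and $\|v^\vee-v^\wedge\|=\|\tilde v-v\|$.

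(b) By Assumption 2(i), $b_i(\tilde v)\ge b_i(v^\vee)$ on $\mathcal I$, and $b_i(v^\vee)\le b_i(v)$ outside $\mathcal I$. The sum is therefore at least $\eta^\top(b(v^\vee)-b(v))\ge0$. ∎

*Proof of Lemma 2.* The equilibrium equations are $g(x)=b(v)+w$ and $x_i=y_i-k_i^{\rm A}\mathrm{dz}_i(u)$. With $F(v)=b(v)+w-g(y)$, they imply

$$F_i(v)>0\Rightarrow v_i=\underline l_i,\qquad F_i(v)<0\Rightarrow v_i=\overline l_i. \tag{21}$$

Conversely, each $v\in\mathcal S$ satisfying (21) determines exactly one equilibrium, through $x=g^{-1}(b(v)+w)$ and $u_i=v_i-(x_i-y_i)/k_i^{\rm A}$. Condition (21) says that $v=\mathrm{sat}(v-F(v))$, and Brouwer's theorem provides a solution.

Let $v$ satisfy (21), and let $\tilde v\ne v$. Put $m_i=\mathrm{sign}(F_i(v))$ if this is nonzero, and $m_i=\mathrm{sign}(\tilde v_i-v_i)$ otherwise. Then $m_i\in\mathrm{Sgn}(\tilde v_i-v_i)$, so

$$J(\tilde v)\ge\sum_i\eta_im_iF_i(\tilde v)=J(v)+\sum_i\eta_im_i(b_i(\tilde v)-b_i(v))>J(v).$$

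This gives optimality and uniqueness. The map $E$ is locally bounded and has a closed graph, so it is continuous.

Let $b$ be regular. The first inequality in (8) holds because the vector field is Lipschitz. For the second, write $E(y,w)=(x^e,u^e)$ and put

$$\Phi_i(u)=b_i(v)+w_i-g_i\big(y_i-k_i^{\rm A}\mathrm{dz}_i(u)\big).$$

Then $\Phi(u^e)=0$. Also $\Phi_i(u)=\dot x_i+g_i(x_i)-g_i(x_i-\dot z_i)$ with $\dot z_i=-(\dot u_i+p_i\dot x_i)/r_i$, so $\|\Phi(u)\|\le C\|(\dot x,\dot u)\|$. With $m_i=\mathrm{sign}(u_i-u_i^e)$, Lemma 1(a) gives

$$\sum_i\eta_im_i\Phi_i(u)\ge\vartheta\|v-v^e\|+\sum_i\eta_ia_ik_i^{\rm A}|\mathrm{dz}_i(u)-\mathrm{dz}_i(u^e)|\ge C^{-1}\|u-u^e\| .$$

Together with $x_i-x_i^e=\dot z_i-k_i^{\rm A}(\mathrm{dz}_i(u)-\mathrm{dz}_i(u^e))$, this proves (8). Applying (8) at the point $E(\tilde y,\tilde w)$ shows that $E$ is Lipschitz. ∎

*Proof of Lemma 3.* Continuity follows from Lemma 2. The vector $u=U(\sigma)$ solves

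$$b_i(v)+w_i=g_i\big(-\sigma-k_i^{\rm A}\mathrm{dz}_i(u)\big). \tag{22}$$

Since $b$ is bounded, $U_i(\sigma)\to-\infty$ as $\sigma\to\infty$.

Let $\tilde\sigma>\sigma$ and $\tilde u=U(\tilde\sigma)$. On $\mathcal I=\{i:\tilde u_i\ge u_i\}$, (22) gives $b_i(\tilde v)<b_i(v)$. By Lemma 1(b), $\mathcal I$ is empty. Thus $\tilde u<u$.

If $b$ is regular, the upper bound follows from Lemma 2. For the lower bound, let $v'$ be $\tilde v$ with entry $i$ replaced by $v_i$. By (22) and Assumption 2(i),

$$a_i(\tilde\sigma-\sigma)-C|u_i-\tilde u_i|\le b_i(v)-b_i(\tilde v)\le b_i(v')-b_i(\tilde v)\le C|u_i-\tilde u_i| .$$

This gives $|u_i-\tilde u_i|\ge C^{-1}(\tilde\sigma-\sigma)$, with $C$ independent of $w$. ∎
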